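# Loops have the fewest invalid excitation and measurement patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Of the $3^n$ patterns in which every node is excited or measured, exactly $n^2-n+2$ fail to identify a loop with $n$ nodes. We show that no topology improves on this. For networks without isolated nodes or self-loops, whose transfer functions are all unknown and of unrestricted order, every topology other than the loop has strictly more failing patterns. We also determine the cost of extra edges. For $n+k$ edges with $5\le k\le n/3$, the least possible number of failing patterns is $nk\,3^{n/k}$ up to absolute constant factors, and an explicit network attains this order.

## I. Introduction

In the network model of Van den Hof et al. [1], signals are the nodes of a known directed graph and the edges carry unknown transfer functions, called modules. Whether the modules can be recovered depends on which nodes are excited and which are measured. This choice is the Excitation and Measurement Pattern (EMP), and it is *valid* if it makes the network generically identifiable [2].

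When every node is excited, validity is characterized by disjoint paths [3]. For partial excitation and measurement, Bazanella, Gevers and Hendrickx [4] showed that every node must be excited or measured, and they settled the case of trees. Legat and Hendrickx gave a rank test for local identifiability [5] and a global characterization for separable networks [6]. Hansson [7] recently showed that local identifiability does not imply global identifiability.

Loops were settled by Mapurunga, Gevers and Bazanella [8]; a necessary and sufficient condition was also given by Cheng et al. [9]. The authors of [8] went on to count the valid EMPs of a loop. They found only quadratically many failures among exponentially many candidates, so that actuators and sensors can be placed almost freely.

The results above take the graph as given. We ask how far the count in [8] can be improved by changing the graph. An extra edge brings one more unknown, but it also opens new paths from excitations to measurements, so the answer is not evident. To our knowledge, no bound of this kind over all topologies was known.

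We prove two results for networks with $n$ nodes, none of them isolated.

1. The loop has more valid EMPs than any other network. For $n\ge7$, it also has more valid EMPs of cardinality $n$.
2. For networks with $n+k$ edges, $5\le k\le n/3$, the least number of invalid EMPs that involve every node is $\Theta(nk\,3^{n/k})$. For $1\le k\le4$ it is at least $3^{n/4}$.

The best possible count is therefore not monotone in the number of edges. It is quadratic for the loop, becomes exponential with one extra edge, and is quadratic again only with linearly many extra edges. For example, a loop with 100 nodes has 9902 failing patterns. After any one chord is added, it has more than $8\cdot10^{11}$.

Section II states the problem and gives a source of invalid EMPs. Section III proves that loops are optimal. Section IV contains the lower bound and the matching construction for extra edges. Section V concludes.

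## II. Invalid patterns of a dynamical network

### A. The network model and its patterns

A *network* is a directed graph on a set $\mathcal W$ of $n\ge2$ nodes, without self-loops, repeated edges or isolated nodes. Its signals satisfy
$$w(t)=G(z)w(t)+Br(t),\qquad y(t)=Cw(t).$$
The entry $G_{vu}$ is an unknown rational module if $u\to v$ is an edge, and is zero otherwise. The matrices $B$ and $C$ select the set $\mathcal B$ of excited nodes and the set $\mathcal C$ of measured nodes. With $T=(I-G)^{-1}$, the data determine the submatrix $M=T_{\mathcal C,\mathcal B}$.

As in [3], [8], the EMP $(\mathcal B,\mathcal C)$ is *valid* if, for generic $G$, no other matrix $G'$ compatible with the graph gives the same $M$. The orders of the modules are not restricted. Our validity proofs apply whenever finitely many nonzero polynomials in the modules do not vanish. Our invalidity proofs give alternatives $G'$ with a free factor $\varepsilon(z)$, which can be chosen to preserve properness and stability.

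Adding excitations or measurements preserves validity. So does reversing all edges and exchanging $\mathcal B$ with $\mathcal C$, which we call *duality*.

**Proposition II.1** ([4]). *A valid EMP satisfies $\mathcal B\neq\emptyset$, $\mathcal C\ne\emptyset$ and $\mathcal B\cup\mathcal C=\mathcal W$.*

Call an EMP *covering* if $\mathcal B\cup\mathcal C=\mathcal W$, and *tight* if in addition $\mathcal B\cap\mathcal C=\emptyset$. Let $N_3$ be the number of invalid EMPs among the $3^n$ covering ones, and $N_2$ the number among the $2^n$ tight ones. We write $N_q$, with $q\in\{2,3\}$, to treat both at once.

**Proposition II.2** ([8]). *If the network is a single directed loop, a covering EMP is invalid exactly when it is tight and $\mathcal B$ is empty, is all of $\mathcal W$, or consists of consecutive nodes. Hence $N_2=N_3=n^2-n+2$.*

### B. Funnels and their properties

Write $w_v$ for the row $T_{v,\mathcal B}$. We use a standard necessary condition (see [3] and [9, Prop. 1]):

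**(R)** *If the rows $w_u$ of the in-neighbours $u$ of some node $v$ are linearly dependent, the EMP is invalid.*

Indeed, adding a multiple of the dependence to row $v$ of $G$ changes no signal.

A *funnel* with root $s$ is a set $F\ni s$ in which every node other than $s$ has exactly one out-neighbour, and following these out-neighbours leads to $s$ within $F$. A single node is a funnel.

**Lemma II.1.** *Let $F_1,\dots,F_\rho$ be disjoint funnels that together contain all excited nodes, and call their non-root nodes inner. The EMP is invalid in each of the following cases.*

*(a) Some node has more than $\rho$ in-neighbours that are not inner. This holds in particular if a node outside the funnels has in-degree larger than $\rho$.*

*(b) The network is strongly connected, $F_1$ contains no measured node, and some node of $F_1$ has in-degree at least $\rho$.*

**Proof.** Let $s_i$ be the root of $F_i$. For $v\in F_i$, let $\pi_v$ be the product of the modules from $v$ to $s_i$, with $\pi_{s_i}=1$. If $u$ is not inner, then $T_{uv}=T_{us_i}\pi_v$. So the rows $w_u$ of all non-inner nodes lie in a space of dimension at most $\rho$, and (a) follows from (R).

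For (b), put $s=s_1$. We may assume $F_1\ne\mathcal W$, since otherwise $\mathcal C=\emptyset$. Call an edge an *entry* if it ends in $F_1$ and does not start at an inner node of $F_1$. Every in-degree is positive, so there are at least $\rho$ entries, and their tails are not inner. Hence there is a nontrivial relation
$$\sum_{\text{entries }u\to v}\delta_{vu}w_u=\theta w_s .$$
Add $\varepsilon\delta_{vu}/\pi_v$ to each entry module, and then divide all modules leaving $s$ by $1+\varepsilon\theta$. The new network equations are solved by the signal $(1+\varepsilon\theta)w_s$ at $s$ and the old signals outside $F_1$. Thus $M$ is unchanged. If $\theta=0$, an entry module has changed. If $\theta\ne0$, a module from $s$ to a node outside $F_1$ has changed. ∎

The rescaling of an unmeasured signal in this proof is the device that also underlies Proposition II.1.

A *merge* is a node of in-degree at least two, and a *split* is a node of out-degree at least two. Suppose the network is strongly connected and is not a loop, so that it has $n+k$ edges with $k\ge1$. The edges leaving nodes of out-degree one contain no cycle, and we call them *the forest*. It spans $\mathcal W$ and has one tree rooted at each split, so it has at most $k$ trees. Every connected subset of the forest is a funnel.

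## III. Optimality of loops

**Theorem III.1.** *Every network with $n$ nodes other than the loop has $N_3>n^2-n+2$. If $n\ge7$, it also has $N_2>n^2-n+2$.*

The second claim needs some restriction on $n$. For $n=4$, a directed path has four valid tight EMPs [4] and the loop has two.

The main step uses only patterns with at most three excitations. Call a nonempty set $\mathcal B$ *bad* if its tight EMP is invalid and remains invalid when a suitable node of $\mathcal B$ is also measured.

**Lemma III.1.** *Suppose the network is strongly connected, is not a loop, and has all in-degrees and out-degrees at most two. Then it has at least $\binom n2+1$ bad sets of size at most three.*

**Proof.** With $n+k$ edges, there are $k$ merges and $k$ trees. Call the non-merge nodes *ordinary*. We define *parts* to be the trees, with one exception. If a single tree contains all merges, we delete one merge from it and take the remaining components, at most three, as parts. There are at most $k+2$ parts, every ordinary node lies in one, and each part is a funnel that misses some merge.

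By Lemma II.1, the following sets are bad:

- a singleton, or a nonempty subset of a part, by (a) with $\rho=1$;
- a nonempty subset of a part together with a merge outside that part, by (b) with $\rho=2$;
- a funnel containing a merge together with one further node, by (b) with $\rho=2$.

Discard the parts without ordinary nodes, and let $m_i$ be the number of ordinary nodes in part $i$. All pairs are bad, except possibly the $P=\sum_{i<j}m_im_j$ pairs of ordinary nodes in different parts. We compensate for these with triples.

There are
$$\sum_i\binom{m_i}3+k\sum_i\binom{m_i}2 \tag{1}$$
bad triples that consist of three ordinary nodes of one part, or of two such nodes and a merge.

To find more, we assign to each part $i$ its own forest edge $e_i$ containing a merge. If the part lies in a tree with merges, we take an edge joining a merge to an ordinary node of the part.

Let $h$ be the number of merge-free trees. Consider a tree with $\mu\ge1$ merges and $p$ parts. Contracting its edges between ordinary nodes leaves at least $\mu+p$ vertices. Hence at least $\mu-1$ of its edges contain a merge and are still unassigned. Summing over these trees gives $k-(k-h)=h$ edges, which we assign to the merge-free trees.

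Number the parts so that the merge-free trees come last. For $i<j$ and an ordinary node $x$ of part $j$, the triple $e_i\cup\{x\}$ is bad. These triples are distinct:

- If part $j$ is a merge-free tree, then $x$ is the only node of the triple in such a tree.
- Otherwise, the two ordinary nodes of the triple determine $i$, $j$ and $x$.

None of them has two ordinary nodes in one part, so none is counted in (1). This gives $\sum_{i<j}m_j$ further triples.

For nonnegative integers we have $m_im_j\le\binom{m_i}2+\binom{m_j}2+m_j$ and $\binom m2\le\binom m3+m$. Since there are at most $k+2$ parts,
$$P\le k\sum_i\binom{m_i}2+\sum_i\binom{m_i}3+\sum_{i<j}m_j+\sum_im_i .$$
As $\sum_i m_i\le n-1$, there are at least $P-(n-1)$ bad triples. Adding the $n$ singletons and at least $\binom n2-P$ pairs proves the claim. ∎

**Proof of Theorem III.1.**

*Strongly connected networks with degrees at most two.* Each bad set gives two invalid covering EMPs, and $\mathcal B=\emptyset$ gives one more. Thus $N_3\ge n^2-n+3$.

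There are at least $\binom n2+2$ invalid tight EMPs with $|\mathcal B|\le3$. By duality, the same bound holds for those with $|\mathcal C|\le3$. For $n\ge7$ the two families are disjoint, so $N_2\ge n^2-n+4$.

*Other strongly connected networks.* By duality, assume that some node $v$ has in-degree at least three. Lemma II.1(a), applied to singletons, shows that every EMP with $|\mathcal B|\le2$ is invalid. Hence $N_3\ge2n^2+1$.

A tight EMP is also invalid if $|\mathcal B|=3$ and $v\in\mathcal B$, by (b), or if $|\mathcal C|\le1$, by the dual of (a). For $n\ge7$ this gives
$$N_2\ge 2(n+1)+\binom n2+\binom{n-1}2=n^2+3 .$$

*Networks that are not strongly connected.* Take distinct strong components $X$ and $Y$ such that no edge enters $X$ and none leaves $Y$. By duality, assume $j=|X|\le n/2$.

If $X$ has no excited node, its signals vanish, and the modules starting in $X$ cannot be identified. Dually, the EMP is invalid if $Y$ has no measured node. Since $|Y|\le n-j$,
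$$N_3\ge3^n\big[1-(1-3^{-j})(1-3^{j-n})\big]\ge2\cdot3^{n/2}-1>n^2-n+2 .$$

If $j=1$, then $N_2\ge2^{n-1}$. If $j\ge2$, a tight EMP with exactly one excited node $s$ in $X$ is invalid too. Indeed, all rows $w_u$ with $u\in X$ are then proportional, so the modification in Lemma II.1(b) applies to $F_1=\{s\}$. Thus
$$N_2\ge(j+1)2^{n-j}\ge(n/2+1)2^{n/2}.$$
Both bounds on $N_2$ exceed $n^2-n+2$ for $n\ge7$. ∎

## IV. Sharp bounds for networks with extra edges

**Theorem IV.1.** *There are absolute constants $c_1,c_2>0$ such that the following holds for $q\in\{2,3\}$ and $5\le k\le n/3$.*

*(i) Every network with $n$ nodes and $n+k$ edges has $N_q\ge c_1\,nk\,q^{n/k}$.*

*(ii) Some network with $n$ nodes and $n+k$ edges has $N_q\le c_2\,nk\,q^{n/k}$.*

Put $\ell=n/k\ge3$ and $L=k^2\ell q^\ell=nk\,q^{n/k}$. The symbols $\gtrsim$ and $O(\cdot)$ hide absolute constants only.

### A. The lower bound

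**Lemma IV.1.** *Consider any network other than a loop.*

*(a) If it is not strongly connected, then $N_q\ge q^{n/2}$.*

*(b) If it is strongly connected and one tree contains all merges, then $N_q\ge q^{n/4}$.*

*(c) In the remaining case, $N_q\ge q^{|F|}$ for every tree $F$.*

**Proof.** For (a), leave the component $X$ of the preceding proof unexcited. For (c), choose any pattern on $F$ and excite no other node. Some merge lies outside $F$, so Lemma II.1(a) applies.

For (b), let $F$ be the tree containing the merges, and $s$ its root. Every cycle contains a merge and hence passes through $s$. So deleting $s$ leaves an acyclic graph. Choose a merge $v$ with no other merge upstream in that graph, or $v=s$ if $s$ is the only merge.

Trace two incoming edges of $v$ backwards to $s$. This gives two chains of nodes of in-degree one, possibly empty or overlapping. Let $U$ be their union, excluding $s$. If $U$ has no excited node, the rows of two in-neighbours of $v$ are multiples of $w_s$. By (R), $N_q\ge q^{n-|U|}$.

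Dually, choose a last split and trace two of its outgoing edges forwards to $s$. This gives a set $V\subseteq F\setminus\{s\}$ with $N_q\ge q^{n-|V|}$.

On each chain of $U$, the nodes of $F$ form a final segment. If nonempty, this segment is a funnel that misses $v$. Lemma II.1(a), applied to the longer segment, gives $N_q\ge q^{|U\cap V|/2}$. Since
$$(n-|U|)+(n-|V|)+|U\cap V|\ge n,$$
one of the three exponents is at least $n/4$. ∎

In particular, $N_q\ge q^{n/4}$ for every network with $n+k$ edges and $1\le k\le4$.

**Proof of Theorem IV.1(i).** We have $L\le n^2q^{n/5}=O(q^{n/4})$. By duality, assume that either all degrees are at most two or some in-degree is at least three. By Lemma IV.1, we may also assume that the network is strongly connected, that no tree contains all merges, and that there are $t\ge3$ trees.

Let tree $i$ have $\ell_i$ nodes and $\mu_i$ merges, with $\ell_1$ the largest size. It contains at least $\mu_i\ell_i/2$ funnels with a merge, namely its undirected paths that end at a merge.

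Take such a funnel and excite its nodes without measuring them. On another tree, choose any pattern with at least one excitation. Excite nothing else. The result is invalid by Lemma II.1(b), and each EMP arises at most twice. Hence
$$N_q\ge\frac18\sum_{i\ne j}\mu_i\ell_i\,q^{\ell_j}. \tag{2}$$

Put $x=\ell_1-\ell$, and suppose first that $x>k$. Choose $i\neq1$ with $\mu_i\ge1$. From $k\ell\le\ell_i+(k-1)(\ell+x)$ we get $\ell\le\ell_i+kx\le2\ell_ix^2$. Thus $k^2\ell\le2\ell_ix^4=O(\ell_iq^x)$, and the term $(i,1)$ of (2) suffices.

Now let $x\le k$. Removing any one tree leaves at least $(k-1)\lambda$ nodes, where $\lambda=\ell-5/4\ge7/4$.

*Some node $v$ has in-degree at least three.* By Lemma II.1(a), an EMP is invalid if its excited nodes lie in two trees not containing $v$. Put $\eta=(k-1)/(t-1)\ge1$. Convexity and the inequality $q^{\lambda\eta}\ge\eta q^\lambda$ give
$$N_q\ge\frac14\binom{t-1}2q^{2\lambda\eta}\ge\frac{(k-1)^2}{16}q^{2\lambda}\gtrsim L .$$

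*All degrees are at most two.* Then $t=k=\sum_i\mu_i$, and convexity gives $\sum_{j\ne i}q^{\ell_j}\ge(k-1)q^\lambda$ for every $i$. If at least half of the merges lie in trees with $\ell_i\ge\ell/2$, then (2) gives the claim.

Otherwise, let $J$ index the trees with $\ell_i<\ell/2$. Since the mean size of a tree is $\ell$,
$$\sum_{i\in J}\mu_i\ell_i\ge\sum_{i\in J}\mu_i^2\ge\frac{k^2}{4|J|},\qquad
\sum_{\ell_j>\ell}q^{\ell_j}\ge q^\ell\sum_{\ell_j>\ell}(\ell_j-\ell)\ge\frac{|J|\,\ell q^\ell}2 .$$
The product of these bounds is $L/8$, and (2) completes the proof. ∎

### B. The braid and its properties

Take $k$ disjoint directed paths, called *strands*, indexed modulo $k$. They have $n-2k$ nodes in total and their sizes differ by at most one, so each has between $1$ and $\ell$ nodes. Strand $i$ runs from $a_i$ to $d_i$. For $j\in\{i+1,i+2\}$, add a *link* $d_i\to p\to a_j$ through a new node $p$, called a *connector*. We denote this link by $i\to j$. The resulting *braid* is strongly connected and has $n$ nodes and $n+k$ edges.

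Until the last paragraph of the proof, we consider covering EMPs in which no connector is both excited and measured. A strand node $s$ is a *gate* if one of the following holds:

- **(G1)** $s\in\mathcal B\cap\mathcal C$;
- **(G2)** $s\in\mathcal B\setminus\mathcal C$ has an out-neighbour $x\in\mathcal C\setminus\mathcal B$;
- **(G3)** $s\in\mathcal C\setminus\mathcal B$ has an excited connector $p$ as an in-neighbour.

Let $\mathcal S$ be the set of gates, and put
$$\mathcal B^\circ=\mathcal B\setminus\mathcal S,\quad\mathcal C^\circ=\mathcal C\setminus\mathcal S,\quad\mathcal B^*=\mathcal B\cup\mathcal S,\quad\mathcal C^*=\mathcal C\cup\mathcal S .$$
The sets $\mathcal B^\circ,\mathcal S,\mathcal C^\circ$ partition $\mathcal W$, and **no edge goes from $\mathcal B^\circ$ to $\mathcal C^\circ$**. An edge from $\mathcal C^*$ to $\mathcal B^*$ is a *return edge*.

For $x\in\mathcal B^*$ and $u\in\mathcal C^*$, define
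$$\psi_x=T_{\mathcal S,\mathcal S}^{-1}T_{\mathcal S,x},\qquad\varphi_u=T_{u,\mathcal S}T_{\mathcal S,\mathcal S}^{-1}.$$
The inverse exists generically, as it does at $G=0$. At gates these are unit vectors. Elsewhere, $\psi_x=\sum_vG_{vx}\psi_v$ and $\varphi_u=\sum_vG_{uv}\varphi_v$. Thus $\psi_x$ records the walks from $x$ up to their first gate, and $\varphi_u$ records the walks to $u$ from their last gate.

Each strand $i$ has one of three types, with associated vectors.

- Type $\mathsf g$: it contains a gate. Let $\Psi_i$ be the unit column of its first gate, and $\Phi_i$ the unit row of its last gate.
- Type $\mathsf b$: it has no gate and $d_i\in\mathcal B^\circ$. Let $\Psi_i=\psi_{d_i}$.
- Type $\mathsf c$: it lies in $\mathcal C^\circ$. Let $\Phi_i=\varphi_{a_i}$.

Neither of the two strands after a $\mathsf b$-strand has type $\mathsf c$. For types $\mathsf b$ and $\mathsf c$ respectively,
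$$\Psi_i=\alpha_i\Psi_{i+1}+\beta_i\Psi_{i+2},\qquad\Phi_i=\alpha_i'\Phi_{i-1}+\beta_i'\Phi_{i-2}. \tag{3}$$
The coefficients are monomials in the modules. Each involves a different link, so they are algebraically independent. For a $\mathsf g$-strand $f$, we write $\Psi_i(f)$ for the coordinate at its first gate and $\Phi_i(f)$ for the coordinate at its last gate. Let $\gamma$ be the number of $\mathsf g$-strands.

**Lemma IV.2.** *Let $\gamma\ge2$. Suppose strands $h+1,h+2$ are not of type $\mathsf c$, and let $f_1,f_2$ be the first two $\mathsf g$-strands among $h+1,h+2,\dots$. Then, generically, the rows $f_1,f_2$ of $(\Psi_{h+1},\Psi_{h+2})$ form an invertible matrix, and $\Psi_{h+1}(f_1)\neq0$.*

*The same holds for $\Phi_h,\Phi_{h-1}$ and the first two $\mathsf g$-strands $l_1,l_2$ among $h,h-1,\dots$, if strands $h,h-1$ are not of type $\mathsf b$.*

**Proof.** All strands from $h+1$ to $f_2$, other than $f_1$ and $f_2$, have type $\mathsf b$. Within this range, specialize $(\alpha_i,\beta_i)$ to $(0,1)$ before $f_1$ and to $(1,0)$ after it. Set the other coefficients to zero. Then $\Psi_{h+1},\Psi_{h+2}$ become $\Psi_{f_1},\Psi_{f_2}$ in some order. Using $(1,0)$ before $f_1$ instead gives $\Psi_{h+1}=\Psi_{f_1}$. The proof for $\Phi$ is symmetric. ∎

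The next criterion has the form of the linear tests in [5], [6], but it proves global identifiability with all modules unknown. Return edges also enter linearly in the inversion formula of [7, Lemma 1].

**Lemma IV.3.** *Let $\gamma\ge2$. Suppose that, for generic $G$, the matrix*
$$X=\sum_{\text{return edges }u\to x}\Delta_{xu}\,\psi_x\varphi_u \tag{4}$$
*is diagonal only when all its coefficients $\Delta_{xu}$ vanish. Then the EMP is valid.*

**Proof.** Put $M^*=T_{\mathcal C^*,\mathcal B^*}$. In (G2), the node $x$ has in-degree one and is not in $\mathcal B^*$, so $T_{x,\mathcal B^*}=G_{xs}T_{s,\mathcal B^*}$. In (G3), similarly, $T_{\mathcal C^*,p}=T_{\mathcal C^*,s}G_{sp}$.

Let $G'$ give the same $M$. It obeys the same identities, with nonzero factors because $M$ has no zero entry. Therefore $T'_{\mathcal C^*,\mathcal B^*}=D_1M^*D_2$ for invertible diagonal matrices $D_1,D_2$. The first differs from $I$ only at (G2) gates, and the second only at (G3) gates.

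Extend $D_1,D_2$ by ones to all nodes, and set
$$A=I-G,\qquad\tilde A=D_2(I-G')D_1,\qquad\Delta=\tilde A-A .$$
Then $A^{-1}$ and $\tilde A^{-1}$ share the submatrix $M^*$. The matrix $\Delta$ is supported on edges and on diagonal positions of gates.

For $u\in\mathcal B^\circ$, column $u$ of both $A$ and $\tilde A$ is supported in $\mathcal B^*$ and is annihilated by $M^*$. The columns of $M^*$ at the out-neighbours of $u$ are independent. This is clear for one out-neighbour, and follows from Lemma IV.2 for two. Hence column $u$ of $\Delta$ vanishes. Symmetrically, the rows of $\Delta$ indexed by $\mathcal C^\circ$ vanish.

The identity $A^{-1}-\tilde A^{-1}=\tilde A^{-1}\Delta A^{-1}$ now gives $M^*\Delta_{\mathcal B^*,\mathcal C^*}M^*=0$. Restrict this to $\mathcal S\times\mathcal S$ and multiply by $T_{\mathcal S,\mathcal S}^{-1}$ on both sides. The result is $X+\operatorname{diag}(\Delta_{ss})=0$, so $\Delta=0$ by hypothesis.

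Comparing the diagonals of $A$ and $\tilde A$ gives $D_1D_2=I$. Since (G2) and (G3) exclude each other, $D_1=D_2=I$ and $G'=G$. ∎

We now simplify (4), assuming that $X$ is diagonal. A return edge between consecutive gates $s,s'$ of one strand is the only contributor to the entry $(s',s)$, so its coefficient vanishes. Every other return edge is of one of three kinds. Up to a nonzero factor, its matrix $\psi_x\varphi_u$ is as follows.

- **(K1)** It lies on a link $i\to j$ with $d_i\in\mathcal C^*$ and $a_j\in\mathcal B^*$. The matrix is $\Psi_j\Phi_i$.
- **(K2)** It lies in strand $j$ and leaves the initial run of $\mathcal C^\circ$ nodes. The matrix is $\Psi_j(\alpha'_j\Phi_{j-1}+\beta'_j\Phi_{j-2})$.
- **(K3)** It lies in a $\mathsf g$-strand $i$ and enters the final run of $\mathcal B^\circ$ nodes. The matrix is $(\alpha_i\Psi_{i+1}+\beta_i\Psi_{i+2})\Phi_i$.

The coefficients are again monomials involving their own links. No link is used by two return edges in this list, because $d_i\in\mathcal B^\circ$ and $a_j\in\mathcal C^\circ$ cannot both hold on a link. Consequently
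$$X=\sum y_{ji}\Psi_j\Phi_i, \tag{5}$$
where the sum runs over links $i\to j$ from types $\mathsf c,\mathsf g$ to types $\mathsf b,\mathsf g$. If all $y_{ji}$ vanish, so do all coefficients in (4).

Write $X(f,l)$ for the entry at the first gate of $f$ and the last gate of $l$. It is zero unless $f=l$ and this strand has exactly one gate.

**Proposition IV.1.** *The EMP is valid if $\gamma\ge3$, or if $\gamma=2$ and both $\mathsf g$-strands have at least two gates.*

**Proof.** In either case, $X(f,l)=0$ whenever $f$ is the first or second $\mathsf g$-strand after $l$.

Suppose $j$ has type $\mathsf g$ and neither $j-1$ nor $j-2$ has type $\mathsf b$. Then row $j$ of $X$ is $y_{j,j-1}\Phi_{j-1}+y_{j,j-2}\Phi_{j-2}$, and both coefficients vanish by Lemma IV.2. The symmetric statement holds for columns. So $y_{ji}\ne0$ requires a $\mathsf b$-strand among $j,j-1,j-2$ and a $\mathsf c$-strand among $i,i+1,i+2$.

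Call a $\mathsf c$-strand *turning* if the next strand not of type $\mathsf g$ has type $\mathsf b$. The links that remain are the following.

- For $j=i+1$, either $(i,j)$ has types $(\mathsf c,\mathsf b)$ and $i$ is turning, or both strands have type $\mathsf g$.
- For $j=i+2$, either $i+1$ is turning, or $i+1$ is not of type $\mathsf c$ and $i$ is turning.

Thus each remaining link joins two adjacent $\mathsf g$-strands, or is one of
$$h\to h+1,\qquad h-1\to h+1,\qquad h\to h+2$$
for a turning strand $h$.

Fix a turning strand $h$. Let $\hat\Psi$ and $\hat\Phi$ be the two invertible matrices of Lemma IV.2, and consider rows $f_1,f_2$ and columns $l_1,l_2$ of $X$. The supports of $\Psi_{h+1},\Psi_{h+2}$ lie between $h$ and the next $\mathsf c$-strand. Different turning strands therefore contribute to disjoint sets of rows.

A link between adjacent $\mathsf g$-strands contributes only to an entry $X(i+1,i)$. This is none of $X(f_1,l_1)$, $X(f_1,l_2)$, $X(f_2,l_1)$: in each of these, either the two strands coincide or $h$ lies on the arc from $l$ to $f$. It follows that, for some $\theta$,
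$$\hat\Psi\begin{pmatrix}y_{h+1,h}&y_{h+1,h-1}\\y_{h+2,h}&0\end{pmatrix}\hat\Phi=\begin{pmatrix}0&0\\0&\theta\end{pmatrix}.$$
Solving for the lower right entry of the middle matrix gives
$$0=\frac{\theta\,\hat\Psi_{11}\hat\Phi_{11}}{\det\hat\Psi\,\det\hat\Phi}.$$
By Lemma IV.2, $\theta=0$, so the three coefficients vanish.

Only links between adjacent $\mathsf g$-strands are now left, and for them $y_{i+1,i}=X(i+1,i)=0$. Lemma IV.3 applies. ∎

### C. Counting the invalid patterns of the braid

**Proof of Theorem IV.1(ii).** By Proposition IV.1, we need only consider $\gamma\le2$.

Call the pattern *uniform* if the strands without gates all lie in $\mathcal C^\circ$ or all lie in $\mathcal B^\circ$, and *mixed* otherwise. In the mixed case, take $d_i\in\mathcal B^\circ$ and the first $j>i$ with $a_j\in\mathcal C^\circ$. Then $j\ge i+3$. Strands $j-2$ and $j-1$ each start in $\mathcal B^*$ and end in $\mathcal C^*$, so each contains a gate. Renumber them as $1$ and $2$. The path through strands $3,\dots,k$ has no gate, and it switches exactly once, from $\mathcal C^\circ$ to $\mathcal B^\circ$.

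The labels $\mathcal B^\circ,\mathcal S,\mathcal C^\circ$ of the strand nodes determine the status of each connector, except on links of kind (K1). At most eight such links touch a $\mathsf g$-strand, and at most three others cross the switch. Connectors therefore contribute only a constant factor to the count.

A strand with exactly one gate has $O(\ell^3)$ patterns. If it starts in $\mathcal B^*$ and ends in $\mathcal C^*$, call it *simple*; it then has only $O(\ell)$ patterns.

There are $O(kq^\ell)$ EMPs with $\gamma\le1$, and $O(k^2\ell^6)$ with $\gamma=2$ and only two gates. Both numbers are $O(L)$. By Proposition IV.1, it remains to treat one strand $f$ with several gates and one strand $f'$ with a single gate.

*Uniform patterns.* If $f'$ is simple, there are $O(k^2\ell q^\ell)=O(L)$ patterns. We show that the others are valid.

Suppose the strands without gates lie in $\mathcal C^\circ$. No $d_i$ lies in $\mathcal B^\circ$, since that would force gates in strands $i,i+1,i+2$. As $f'$ is not simple, $a_{f'}\in\mathcal C^\circ$. Row $f$ of (5) is zero, so the coefficients of the links into $f$ vanish by Lemma IV.2.

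The only return edge left is of kind (K2), in $f'$. Its contribution to $X(f',f)$ is its coefficient times a nonzero multiple of
$$\alpha'_{f'}\Phi_{f'-1}(f)+\beta'_{f'}\Phi_{f'-2}(f).$$
This is nonzero by Lemma IV.2 and algebraic independence. So that coefficient vanishes too, and Lemma IV.3 applies. If the strands without gates lie in $\mathcal B^\circ$, the same argument applies with columns and (K3).

*Mixed patterns.* Here $f'$ is simple. If the switch lies on a link, there are $O(k)$ choices for that link and $O(k)$ for the pair $f,f'$. This again gives $O(L)$ patterns.

If the switch lies inside strand $j$, then (4) reduces to
$$X=y_0\Psi_2\Phi_1+y_1\Psi_j\tilde\Phi+y_2\Psi_{j+1}\Phi_{j-1},\qquad\tilde\Phi=\alpha_j'\Phi_{j-1}+\beta_j'\Phi_{j-2}.$$
By Lemma IV.2, the pairs $(\Psi_j,\Psi_{j+1})$ and $(\tilde\Phi,\Phi_{j-1})$ are independent. Moreover, $\Psi_j(1)$, $\Psi_{j+1}(1)$, $\tilde\Phi(2)$ and $\Phi_{j-1}(2)$ are generically nonzero. If $f=1$, row $1$ of $X$ vanishes. If $f=2$, column $2$ vanishes. Either way $y_1=y_2=0$, and then $y_0=X(2,1)=0$. These patterns are valid.

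*Connectors with both roles.* Given an invalid covering EMP, remove one role from each connector that has both. On a link $i\to j$, keep the excitation if $a_j\notin\mathcal B$, and keep the measurement otherwise. The new EMP is invalid, so it is among the $O(L)$ already counted. In it, each modified link ends at a gate or is of kind (K1). There are boundedly many such links, so each counted EMP has boundedly many preimages. Hence $N_q=O(L)$. ∎

**Corollary IV.1.** *Fix $a>2$ and $q\in\{2,3\}$. As $n\to\infty$, the least $k\ge1$ for which some network with $n$ nodes and $n+k$ edges has $N_q\le n^a$ is*
$$(1+o(1))\,\frac{n}{(a-2)\log_qn}.$$

**Proof.** Lemma IV.1 excludes $k\le4$. The function $nk\,q^{n/k}$ decreases on $5\le k\le n/3$, and equals $n^{2+\theta+o(1)}$ when $k\sim n/(\theta\log_qn)$ for fixed $\theta>0$. Apply Theorem IV.1. ∎

Table I collects the bounds.

**Table I.** Least number $N_q$ of invalid EMPs for networks with $n$ nodes.

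| Networks | Least $N_q$ |
|---|---|
| The loop | $n^2-n+2$ [8] |
| Others with at most $n$ edges | at least $q^{n/2}$ |
| $n+k$ edges, $1\le k\le4$ | at least $q^{n/4}$ |
| $n+k$ edges, $5\le k\le n/3$ | $\Theta(nk\,q^{n/k})$ |
| $n+k$ edges, $k>n/3$ | more than $n^2-n+2$ (for $q=2$, when $n\ge7$) |

## V. Conclusions

The number of valid EMPs found for loops in [8] is the largest possible for a network without isolated nodes, and only the loop attains it. A bounded number of extra edges creates exponentially many failures. A polynomial count requires $\Omega(n/\log n)$ extra edges and a quadratic count requires $\Omega(n)$; the braid shows that both orders suffice. We have not determined the exact order of the minimum for $k\le4$ or $k>n/3$, and the comparison of tight EMPs is proved only for $n\ge7$.
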